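# A Kantorovich Inequality for Temporal Difference Learning: The Exact Efficiency of the MRP Formulation of Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Pan, Wen, Xiao and Torr solve regression problems by running temporal difference (TD) learning along a Markov chain that the user places on the training set. They prove that TD matches generalized least squares (GLS) when the noise precision is proportional to the TD matrix of a reversible chain. This condition forces all noise correlations to be nonnegative. They leave the value of non-reversible chains open.

**Objectives:** We determine how efficient TD can be under the best choice of chain, for an arbitrary noise covariance of bounded condition number.

**Methods:** We describe TD estimators by flows on the cloud of feature vectors. Soft covering constructs good flows, and monotone vector fields certify that no better ones exist.

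**Results:** In fixed dimension, for centered features with a density and finite variance, TD asymptotically matches GLS for every such covariance, whatever the signs of its correlations. For $n$ Gaussian feature vectors in growing dimension $d=o(\sqrt n)$, the optimal efficiency is given by an explicit convex program. Its worst case over condition number $\kappa$ is the classical Kantorovich bound for ordinary least squares, with $\kappa$ divided by $(1+\gamma\rho)/(1-\gamma\rho)$. Here $\gamma$ is the discount and $\rho=\lim\sqrt{1-n^{-2/d}}$. We also find the exact divisor for reversible chains. It is strictly smaller when $d\asymp\log n$, and reversibility can then cost an arbitrarily large factor in variance.

**Conclusions:** The geometry of the features lets TD exploit correlations of either sign. For Gaussian features, this ability disappears exactly when $d/\log n\to\infty$.

## 1 Introduction

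Pan et al. [14] regard the examples of a regression problem as states of a Markov reward process (MRP), and the labels as state values. The user chooses a transition matrix $P$ and a discount $\gamma$. TD learning then returns a weighted estimator with weight matrix $S=D(I-\gamma P)$, where $D$ holds the stationary distribution. The statistical value of the formulation depends on what this freedom can achieve.

Their Proposition 4.2 gives a sufficient condition for optimality: TD is the best linear unbiased estimator (BLUE) if $S$ is symmetric and the noise covariance is proportional to $S^{-1}$. Such a covariance has nonnegative entries, and their design advice is accordingly to move between positively correlated examples. They name non-symmetric $S$ as a gap in the analysis, and ask whether variants such as emphatic TD offer more.

Other work on the statistical benefits of TD takes the chain as given. Grünewälder and Obermayer [9], Cheikhi and Russo [5], and H.-R. Pan and Schölkopf [13] compare TD with Monte Carlo estimation. Ollivier [12] shows that reversibility makes TD a gradient descent. On the regression side, the worst-case efficiency of ordinary least squares (OLS) is classical [17], and Richardson [15] studies the sign restrictions of Laplacian covariance models. To our knowledge, the efficiency of TD optimized over chains has not been determined.

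The sign pattern of $S$ appears to exclude most covariances. However, the estimator depends on $S$ only through $S^\top X$, where $X$ is the feature matrix. A chain adapted to $X$ can imitate a weight matrix that is far from every TD matrix. We find exactly how far this goes.

1. In fixed dimension, TD is asymptotically the BLUE for every well-conditioned covariance (Theorem 4.1).
2. For Gaussian features in growing dimension, we compute the optimal efficiency for each covariance (Theorem 4.3), and its worst case in closed form (Theorem 4.4).
3. We obtain necessary and sufficient conditions for TD to improve on OLS. For $d\gg\log n$, we also obtain a converse to the optimality condition of [14] (Corollary 4.5).
4. Non-reversible chains can beat all reversible chains by an unbounded factor (Theorem 4.6). Eligibility traces and emphatic weightings bring no further asymptotic gain (Section 5.2).

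Section 3 introduces the flow description, Section 4 states the results, and Section 5 gives the matching bounds behind them.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The $i$th row of a matrix $B$ is $B_i$. The rows of $X,Z,U$ are written as column vectors $x_i,z_i,u_i$.

### 2.1 Regression with Correlated Noise

Let $X\in\mathbb R^{n\times d}$ have full column rank, and let
$$y=Xw^*+\epsilon,\qquad \mathbb E[\epsilon\mid X]=0,\qquad \operatorname{Cov}(\epsilon\mid X)=C=\Omega^{-1}.$$
Throughout, $C=C_n$ is an arbitrary deterministic sequence with condition number at most a fixed $\kappa$. We scale it so that $I\preceq\Omega\preceq\kappa I$.

An *instrument* is a matrix $Z\in\mathbb R^{n\times d}$ that does not depend on $y$. If $Z^\top X$ is invertible, it defines the unbiased estimator $w_Z=(Z^\top X)^{-1}Z^\top y$. OLS has $Z=X$. GLS, which is the BLUE [1], has $Z=\Omega X$. We measure efficiency in the worst direction:
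$$\operatorname{eff}(Z)=\min_{a\ne0}\frac{\operatorname{Var}(a^\top w_{\rm GLS}\mid X)}{\operatorname{Var}(a^\top w_Z\mid X)}.$$
This equals $1$ exactly when $w_Z$ is the BLUE. It is unchanged by a linear reparametrization of the model.

Put $\Phi(t)=4t/(1+t)^2$ for $t\ge1$, and $\Phi(t)=1$ for $0\le t<1$. The Kantorovich inequality says that a random variable $\omega\in[1,\kappa]$ satisfies
$$\frac{1}{\mathbb E\omega\;\mathbb E\omega^{-1}}\ge\Phi(\kappa),\qquad \frac{(\mathbb E\omega)^2}{\mathbb E\omega^2}\ge\Phi(\kappa).\tag{1}$$
It gives the sharp classical bound $\operatorname{eff}(X)\ge\Phi(\kappa)$ for OLS [17].

### 2.2 The TD Estimator

Let $P$ be an irreducible transition matrix on $[n]$ with stationary distribution $D=\operatorname{diag}(D_i)$, and let $S=D(I-\gamma P)$ with $\gamma<1$. With the rewards $(I-\gamma P)y$ of [14], the TD fixed point is
$$w_{\rm TD}=A^{-1}X^\top Sy,\qquad A=X^\top SX.$$
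The matrix $S+S^\top$ is strictly diagonally dominant, so $A+A^\top\succ0$. As in Bradtke and Barto [4], we view $w_{\rm TD}$ as an instrumental-variable estimator, here with $Z=S^\top X$.

For $\gamma\in[0,1]$, let $\mathrm{Eff}_\gamma$ be the supremum of its efficiency over all irreducible chains and all discounts in $[0,\gamma]\cap[0,1)$. Thus $\mathrm{Eff}_1$ leaves the discount free. Let $\mathrm{Eff}^{\rm rev}_\gamma$ be the same supremum over reversible chains, that is, over symmetric $S$. The chain may depend on $X$ and $C$, but not on $y$.

## 3 Flow View and Monotone Fields

Call an entrywise nonnegative matrix $F$ *balanced* if $F\mathbf 1=F^\top\mathbf 1$. We read $F_{ij}$ as a flow from $j$ into $i$. Let $\mathcal Z_\gamma$ be the cone of instruments
$$z_i=\delta_ix_i+\sum_jF_{ij}(x_i-\gamma x_j),\qquad \delta_i\ge0,\quad F\text{ balanced}.\tag{2}$$
Let $\mathcal Z_\gamma^{\rm rev}$ be the subcone with $F$ symmetric.

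**Lemma 3.1.** *$\mathrm{Eff}_\gamma$ is the supremum of $\operatorname{eff}(Z)$ over $Z\in\mathcal Z_\gamma$ with $Z^\top X$ invertible. The same holds for $\mathrm{Eff}^{\rm rev}_\gamma$ and $\mathcal Z^{\rm rev}_\gamma$.*

*Proof.* A chain with discount $t\gamma$, where $t\le1$, gives (2) with $F_{ij}=tD_jP_{ji}$ and $\delta_i=(1-t)D_i$.

Conversely, take $\gamma'\le\gamma$ with $\gamma'<1$, and $\eta>0$. The matrix
$$F'=F+\operatorname{diag}(\delta)/(1-\gamma')+\eta\mathbf 1\mathbf 1^\top$$
is positive and balanced. It is therefore proportional to $(D_jP_{ji})$ for an ergodic chain, which is reversible if $F$ is symmetric. At discount $\gamma'$, the instrument of this chain is proportional to the matrix with rows $\sum_jF'_{ij}(x_i-\gamma'x_j)$. This tends to $Z$ as $\eta\to0$ and $\gamma'\to\gamma$. Efficiency is continuous and scale invariant. ∎

Upper bounds will come from the dual cones. Call a finite nonempty set of pairs $(x,u)\in\mathbb R^d\times\mathbb R^d$ *$\gamma$-monotone* if any two members, possibly equal, satisfy
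$$\langle u,x-\gamma x'\rangle+\langle u',x'-\gamma x\rangle\ge0.$$
For $\gamma=1$ this is ordinary monotonicity. The next lemma lets us check dual constraints on typical points only.

**Lemma 3.2 (Extension).**

*(a) Let $G\subseteq[n]$. Suppose vectors $u_i$ and numbers $\phi_i$ satisfy, for $i,j\in G$,*
$$\langle u_i,x_i\rangle\ge\phi_i\ge0,\qquad \langle u_i,x_i-\gamma x_j\rangle\ge\phi_i-\phi_j.\tag{3}$$
*Then the remaining rows of $U$ can be chosen from $\{0\}\cup\{u_i:i\in G\}$ so that $\langle U,Z\rangle\ge0$ for all $Z\in\mathcal Z_\gamma$. More generally, this inequality holds whenever $z_i=b_ix_i-\gamma\sum_jF_{ij}x_j$, where $F\ge0$ and $b_i$ bounds both the $i$th row sum and the $i$th column sum of $F$.*

*(b) Suppose a set is $\gamma$-monotone, and either $\gamma=1$ or the set contains $(0,0)$. For every $x$, one can add a pair $(x,u)$ and keep the set $\gamma$-monotone, with $u$ in the convex hull of the existing values. If $\{(x_i,u_i)\}_{i\le n}\cup\{(0,0)\}$ is $\gamma$-monotone, then $\langle U,Z\rangle\ge0$ for all $Z\in\mathcal Z^{\rm rev}_\gamma$.*

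The proof is in Appendix A.1. The two parts are discounted versions of Rockafellar's potential construction for cyclically monotone sets [16] and of the Debrunner–Flor extension theorem [7]. The link between monotone fields and symmetric couplings is also known in optimal transport [8].

## 4 TD versus Least Squares

### 4.1 Fixed Dimension

**Theorem 4.1 (Universal efficiency).** *Let $d$ be fixed. Let the $x_i$ be i.i.d. with a density, mean zero and finite second moment. Then $\mathrm{Eff}^{\rm rev}_1\to1$ in probability. More precisely, there are graph Laplacians $L$ with nonnegative edge weights, depending on $X$ and $C$, such that*
$$\big\|(\operatorname{diag}(\Omega_{ii})+L)X-\Omega X\big\|_F=o_P(\sqrt n).$$

The proof is in Appendix A.2.

**Remark.** Some continuity of the features is necessary. Take $d=1$ with uniform signs $x_i=\pm1$. Every TD instrument has $x_iz_i\ge0$. If $\Omega$ consists of $3\times3$ blocks $I+2\mathbf 1\mathbf 1^\top$, then $x_i(\Omega X)_i=-1$ for about a quarter of the indices. The efficiency therefore stays away from $1$.

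### 4.2 Growing Dimension

**Assumption 4.2.** The $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. The discount bound $\gamma\in[0,1]$ is fixed, and
$$d\to\infty,\qquad d^2/n\to0,\qquad \sqrt{1-n^{-2/d}}\to\rho\in[0,1].$$

Thus $\rho=1$ means $d\ll\log n$, and $\rho=0$ means $d\gg\log n$. Geometrically, $\rho$ is the largest cosine between a fixed direction and $n$ random ones. By invariance, we take $\Sigma=I$ in all proofs.

Let $\mathcal K$ be the convex cone of $n\times n$ matrices
$$B=\operatorname{diag}(b)-\gamma W-\gamma\rho E,\qquad \sum_jW_{ij}+\|E_i\|\le b_i,\qquad \sum_iW_{ij}\le b_j.\tag{4}$$
Here $W\ge0$ has zero diagonal, and $E$ has entries of either sign. The matrix $W$ represents transitions chosen without looking at the features. The matrix $E$ represents transitions steered by the features. Put
$$J(B)=2\operatorname{tr}B-\operatorname{tr}(B^\top CB)=\operatorname{tr}\Omega-\|C^{1/2}(B-\Omega)\|_F^2.$$

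**Theorem 4.3 (Exact efficiency).** *Under Assumption 4.2,*
$$\mathrm{Eff}_\gamma=\sup_{B\in\mathcal K}\frac{J(B)}{\operatorname{tr}\Omega}+o_P(1).$$

The worst case has a closed form. Let
$$\Lambda=\{\lambda\in[0,1]^2:(1-\lambda_1^2)(1-\lambda_2^2)\ge1-\rho^2\},$$
and define
$$\kappa_*=\frac{1+\gamma\rho}{1-\gamma\rho},\qquad \kappa_{\rm rev}=\sup_{\lambda\in\Lambda}\frac{1+\gamma\lambda_2}{1-\gamma\lambda_1}.$$
Both are infinite when $\gamma\rho=1$.

**Theorem 4.4 (Kantorovich inequality for TD).** *Under Assumption 4.2,*
$$\mathrm{Eff}_\gamma\ge\Phi(\kappa/\kappa_*)-o_P(1),\qquad \mathrm{Eff}^{\rm rev}_\gamma\ge\Phi(\kappa/\kappa_{\rm rev})-o_P(1).$$
*For every $\kappa$, each bound is attained in the limit by a sequence of circulant covariances.*

In particular, TD can asymptotically match GLS for all covariances of condition number at most $\kappa$ if and only if
$$\gamma\cdot\lim\sqrt{1-n^{-2/d}}\ \ge\ \frac{\kappa-1}{\kappa+1}.$$

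Theorem 4.3 also identifies when bootstrapping helps at all.

**Corollary 4.5.** *Suppose Assumption 4.2 holds and $\gamma>0$.*

*(a) Let $C$ have constant diagonal. Then $\mathrm{Eff}_\gamma-\operatorname{eff}(X)\to0$ in probability if and only if*
$$\frac1n\sum_{i\ne j}C_{ij}^2\to0\quad(\text{case }\rho>0),\qquad \frac1n\sum_i\max_{j\ne i}(C_{ij})_+\to0\quad(\text{case }\rho=0).$$

*(b) Let $\rho=0$. Then $\mathrm{Eff}_\gamma\to1$ in probability if and only if $\Omega$ is within Frobenius distance $o(\sqrt n)$ of a positive multiple of a symmetric TD matrix with discount at most $\gamma$.*

So for $d\gg\log n$, positive correlation is necessary for any gain, and the sufficient condition of [14] is asymptotically necessary for optimality. For $d=O(\log n)$, any non-negligible correlation gives a gain.

### 4.3 Reversible versus Non-reversible Chains

Suppose $\gamma>0$ and $0<\rho<1$. On the compact set $\Lambda$, both coordinates are at most $\rho$, and they cannot both equal $\rho$. Hence $\kappa_{\rm rev}<\kappa_*$. On individual problems, the gap between the two classes is unbounded.

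**Theorem 4.6.** *Suppose Assumption 4.2 holds with $\gamma>0$ and $0<\rho<1$. There is a constant $c_0=c_0(\gamma,\rho)$ such that, for every $\kappa$, some sequence of circulant covariances with condition number $\kappa$ satisfies*
$$\mathrm{Eff}_\gamma=1-o_P(1),\qquad \mathrm{Eff}^{\rm rev}_\gamma\le c_0/\kappa+o_P(1).$$

The order $1/\kappa$ is the smallest possible, since OLS already achieves $\Phi(\kappa)$.

## 5 Efficiency Analysis

Assumption 4.2 is in force in this section. A deterministic matrix sequence is *bounded* if its operator norms are bounded. A second-moment calculation gives $\mathbb E\|X^\top MX-(\operatorname{tr}M)I\|_F^2\le2d^2\|M\|_F^2$. Hence, for bounded $M$,
$$\|X^\top MX-(\operatorname{tr}M)I\|=o_P(n).\tag{5}$$

Write $s_*=\gamma\rho$ and $s_{\rm rev}=(\kappa_{\rm rev}-1)/(\kappa_{\rm rev}+1)$, with $s_{\rm rev}=1$ if $\kappa_{\rm rev}=\infty$. For $s\in[0,1]$, put $\bar s=\sqrt{1-s^2}$. We will use the identity
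$$\gamma\Big(\frac{1+s}2\lambda_1+\frac{1-s}2\lambda_2\Big)-s=\frac{(1-s)(1+\gamma\lambda_2)-(1+s)(1-\gamma\lambda_1)}2.\tag{6}$$
For $s<1$, its maximum over $\Lambda$ is positive if $s<s_{\rm rev}$ and negative if $s>s_{\rm rev}$.

### 5.1 Constructing the Chain

We want the predecessors of each example to have a prescribed mean, while the flow stays balanced. We weight candidate predecessors by a truncated likelihood ratio. This is the soft-covering idea of Wyner [19] and Cuff [6], adapted here to dependent points.

**Lemma 5.1 (Steering).** *Let $k\in\{1,2\}$ and $G,G'\subseteq[n]$. Let $(\xi_i)_{i\in G}$ and $(\zeta_j)_{j\in G'}$ be $k\times d$ matrices, each with i.i.d. standard normal entries. Suppose that stacking them all gives a matrix with i.i.d. Gaussian columns of covariance at most $TI$, for a fixed $T$. Fix a $k\times k$ matrix $R$ with $\|R\|<1$ and $\det(I-RR^\top)>1-\rho^2$.*

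*Then there are $c>0$ and weights $K_{ij}=K_{ij}(\xi_i,\zeta_j)\ge0$ such that*
$$\frac1n\sum_ja_j(K_{ij}-1),\qquad \frac1n\sum_ia_i(K_{ij}-1),\qquad \Big\|\frac1n\sum_ja_j(K_{ij}\zeta_j-R\xi_i)\Big\|_F$$
*have second moments $O(n^{-c})$, uniformly in the free index and in deterministic $a\in[-1,1]^n$. If the two families coincide and $R$ is symmetric, then $K$ is symmetric.*

**Proposition 5.2 (Lower bounds).**

*(a) If $B$ has a representation (4) with $\max_ib_i$ and $\|E\|$ bounded, then $\mathrm{Eff}_\gamma\ge J(B)/\operatorname{tr}\Omega-o_P(1)$.*

*(b) If $B$ is bounded and $B_{ii}\ge\bar s\|B_i\|$ for all $i$, with a fixed $s<s_{\rm rev}$, then $\mathrm{Eff}^{\rm rev}_\gamma\ge J(B)/\operatorname{tr}\Omega-o_P(1)$.*

The proofs are in Appendices A.3 and A.4.

### 5.2 Bounding Every Chain

Call $V\in\mathbb R^{n\times n}$ a *certificate* if there are $p_i,q_i\ge0$ with
$$V_{ii}\ge p_i+q_i,\qquad \gamma V_{ij}\le p_i+q_j\ \ (i\ne j),\qquad \gamma\rho\|V_i\|\le p_i.\tag{7}$$
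By (4), this implies $\langle V,B\rangle\ge0$ for all $B\in\mathcal K$. Put $J^*(V)=\operatorname{tr}[(I+V)^\top\Omega(I+V)]$. Then
$$J^*(V)-J(B)=\|\Omega^{1/2}(I+V-CB)\|_F^2+2\langle V,B\rangle\ge0.\tag{8}$$

**Proposition 5.3 (Upper bounds).** *Let $V$ be bounded.*

*(a) If $\gamma\rho<1$ and $V$ is a certificate, then $\mathrm{Eff}_\gamma\le J^*(V)/\operatorname{tr}\Omega+o_P(1)$.*

*(b) Suppose $\|V_i\|\to\nu>0$ and $V_{ii}\to\nu s$ uniformly in $i$, where $s_{\rm rev}\le s<1$. Suppose also that $\max_{i\ne j}V_{ij}\le o(1)$. Then $\mathrm{Eff}^{\rm rev}_\gamma\le J^*(V)/\operatorname{tr}\Omega+o_P(1)$.*

The proof is in Appendix A.5. It has to deal with two difficulties. A chain may send arbitrarily large flows through a few atypical points, which Lemma 3.2 controls. In addition, $A$ need not be symmetric or well conditioned, so we rotate the dual field by the polar factor of $A$.

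**Remark (traces and emphasis).** The proof of (a) uses only $A+A^\top\succeq0$ and the inequality of Lemma 3.2(a). With $\gamma=1$, it therefore covers every $S$ with nonpositive off-diagonal entries and nonnegative row and column sums, provided $A$ is invertible. The key matrices of on-policy TD($\lambda$) and of emphatic TD have this form [18]. By Lemma 5.4 below and Theorem 4.3, their efficiency is at most $\mathrm{Eff}_1+o_P(1)$. When $\rho=1$, this follows from $\mathrm{Eff}_1\to1$.

### 5.3 Matching the Bounds

**Lemma 5.4 (Bounded duality).** *For every $\varepsilon>0$ there is $T_0=T_0(\varepsilon,\kappa,\gamma\rho)$ with the following property. For all $n$ and $C$, there are a matrix $B$ as in (4) and a certificate $V$ such that $\max_ib_i$, $\|E\|$ and $\|V\|$ are at most $T_0$, and $J^*(V)-J(B)\le\varepsilon n$.*

The proof is in Appendix A.6. We also need a simple membership test:
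$$B_{ii}>0\ \text{ and }\ B_{ii}\ge\bar s_*\|B_i\|\ \text{ for all }i\quad\Longrightarrow\quad B\in\mathcal K.\tag{9}$$
Indeed, $b_i=\|B_i\|^2/B_{ii}$ satisfies $\|b_ie_i^\top-B_i\|^2=b_i^2(1-B_{ii}^2/\|B_i\|^2)\le s_*^2b_i^2$, so (4) holds with $W=0$.

*Proof of Theorem 4.3.* If $\gamma\rho<1$, apply Propositions 5.2(a) and 5.3(a) to the pair from Lemma 5.4. By (8), the supremum of $J$ over $\mathcal K$ also lies between $J(B)$ and $J^*(V)$. Since $\operatorname{tr}\Omega\ge n$, letting $\varepsilon\to0$ proves the claim.

If $\gamma\rho=1$, then (9) represents $\Omega$ with bounded $b$ and $E$. The supremum ratio equals $1$, and Proposition 5.2(a) gives $\mathrm{Eff}_\gamma\to1$. ∎

The remaining results of Section 4 follow by choosing $B$ and $V$ explicitly (Appendices A.7 and A.8).

## 6 Conclusion

We have determined what the choice of Markov chain can achieve in TD regression. In fixed dimension with continuous features, it recovers the full efficiency of GLS. For Gaussian features in growing dimension, it divides the effective condition number of the noise by $(1+\gamma\rho)/(1-\gamma\rho)$, and in the worst case by no more. At the critical scale $d\asymp\log n$, reaching this limit requires a non-reversible chain.

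**Future work and limitations.** The constructions use the covariance $C$, so they describe what TD can achieve when $C$ is known. Chains that depend on the labels give nonlinear estimators and are not covered. Our lower bounds on efficiency hold in all directions at once, whereas the upper bounds concern the worst direction. The exact optimum for average prediction error remains open. So do non-Gaussian features in growing dimension, dimensions of order $\sqrt n$ and above, and nonlinear link functions.

## A Proofs

The letter $c$ denotes a positive constant independent of $n$, which may change from line to line. Asymptotic estimates are for all sufficiently large $n$.

### A.1 Proof for Lemma 3.2

(a) Put $\ell_i(x)=\phi_i-\langle u_i,x_i\rangle+\gamma\langle u_i,x\rangle$. The second condition in (3) reads $\ell_i(x_j)\le\phi_j$. For $j\notin G$, define
$$\phi_j=\max\{0,\ \max_{i\in G}\ell_i(x_j)\}.$$
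If $\phi_j=0$, put $u_j=0$, so that $\ell_j\equiv0$. Otherwise put $u_j=u_i$ for a maximizing $i$. In that case $0<\phi_j\le\gamma\langle u_i,x_j\rangle$, so $\langle u_j,x_j\rangle\ge\phi_j$ and
$$\ell_j=\ell_i-(1-\gamma)\langle u_i,x_j\rangle\le\ell_i.$$
Thus (3) holds on all of $[n]$. For $Z$ of the general form in the statement,
$$\langle U,Z\rangle\ge\sum_i\Big(b_i-\sum_jF_{ij}\Big)\phi_i+\sum_{i,j}F_{ij}(\phi_i-\phi_j)=\sum_j\Big(b_j-\sum_iF_{ij}\Big)\phi_j\ge0.$$

(b) Index the given pairs as $(x_i,u_i)$. For a probability vector $\pi$, let $\bar x$, $\bar u$ and $m$ be the $\pi$-averages of $x_i$, $u_i$ and $\langle u_i,x_i\rangle$. Averaging the hypothesis over pairs gives $m\ge\gamma\langle\bar u,\bar x\rangle$. If $(0,0)$ is present, then also $m\ge0$.

In either case $u=\gamma\bar u$ lies in the convex hull of the values, and
$$\sum_i\pi_i\big[\langle u,x-\gamma x_i\rangle+\langle u_i,x_i-\gamma x\rangle\big]=m-\gamma^2\langle\bar u,\bar x\rangle\ge(1-\gamma)m\ge0.$$
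The left side is affine in $u$ and in $\pi$ separately. By the minimax theorem, a single $u$ in the hull works for every $i$. The condition on the new pair with itself is trivial if $\gamma=1$, and otherwise follows from its condition with $(0,0)$.

For the last claim, pair the terms $(i,j)$ and $(j,i)$ in (2), and use $\langle u_i,x_i\rangle\ge0$. ∎

### A.2 Proof for Theorem 4.1

Let $\mu$ be the law of $x_i$, let $N$ be the off-diagonal part of $\Omega$, and let $g_i$ be the rows of $NX$. The matrices $LX$ form a finitely generated cone. Its dual consists of the $U$ for which $\{(x_i,u_i)\}$ is $1$-monotone. The distance of $NX$ from the cone is the maximum of $-\langle U,NX\rangle$ over dual elements with $\|U\|_F\le1$. It therefore suffices to prove
$$\sup\Big\{\frac1n|\langle U,NX\rangle|:\ U\text{ monotone},\ \|U\|_F^2\le n\Big\}\to0\quad\text{in probability}.\tag{10}$$

**Truncation.** The variables $\|g_i\|^2$ are uniformly integrable over $i$ and $n$. To see this, split $x_j$ into a bounded centered part and a centered remainder of small variance. Since $\|N_i\|\le\kappa$, the first part contributes a bounded fourth moment, and the second a small second moment.

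Fix $M>1$. At most $n/M^2$ rows of $U$ have norm above $M$. By Lemma 3.2(b), we can replace them by rows of norm at most $M$ and keep monotonicity. This changes $U$ by at most $2\sqrt n$ in Frobenius norm. It therefore changes the quantity in (10) by at most
$$2\max_{|G|\le n/M^2}\Big(\frac1n\sum_{i\in G}\|g_i\|^2\Big)^{1/2}.$$
The expectation of this bound tends to $0$ as $M\to\infty$, uniformly in $n$. So it suffices to treat fields with all $\|u_i\|\le M$.

**Small oscillation.** Monotone fields oscillate little on most small cubes (compare [2]). We give a direct argument. Divide $[-R,R)^d$ into cubes of side $h=2R/m^2$, for an integer $m$. By Lemma 3.2(b), extend the field, with norms at most $M$, to all lower corners $a$ and all points $a\pm mhe_k$. Write $u(\cdot)$ for these values.

Let $(x,u)$ be a member of the extended set with $x$ in the cube with corner $a$. Monotonicity against $a\pm mhe_k$ bounds the $k$th coordinate of $u$:
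$$u^k(a-mhe_k)-\frac{2M\sqrt d}m\le u^k\le u^k(a+mhe_k)+\frac{2M\sqrt d}m.$$
This applies also to $(a,u(a))$. Hence $\|u-u(a)\|\le\omega(a)$, where
$$\omega(a)=\sum_{k=1}^d\Big[u^k(a+mhe_k)-u^k(a-mhe_k)+\frac{4M\sqrt d}m\Big]\ge0.$$
Along each line of $m^2$ corners in direction $e_k$, the differences telescope to at most $4mM$. So the average of $\omega$ is at most $8d^{3/2}M/m$.

The cubes with $\omega(a)>m^{-1/2}$ therefore have total volume at most $(2R)^d\,8d^{3/2}Mm^{-1/2}$. By absolute continuity, their $\mu$-measure is at most some $\varepsilon_m\to0$ that does not depend on $U$.

**Averaging.** Let $\tilde u_i=u(a)$ if $x_i$ lies in the cube with corner $a$, and $\tilde u_i=0$ outside the box. The law of large numbers on the finitely many cubes gives, uniformly in $U$,
$$\frac1n\|U-\tilde U\|_F^2\le\frac1m+4M^2\varepsilon_m+M^2\mu\big(\mathbb R^d\setminus[-R,R)^d\big)+o_P(1).$$
For a fixed cube $Q$, write $\mathbf 1_Q=\mu(Q)+\chi$. Then
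$$\sum_i\mathbf 1_Q(x_i)g_i=\mu(Q)\sum_{i,j}N_{ij}x_j+\sum_{i\ne j}N_{ij}\chi(x_i)x_j.$$
Both $\chi(x_i)$ and $x_j$ are centered. So the two sums have second moments $O(\|N^\top\mathbf 1\|^2)$ and $O(\|N\|_F^2)$, each of which is $O(n)$. Thus $\langle\tilde U,NX\rangle=o_P(n)$ uniformly in $U$. Since $\|NX\|_F=O_P(\sqrt n)$, letting $n$, then $m$, then $R$ tend to infinity proves (10).

The resulting $Z=(\operatorname{diag}(\Omega_{ii})+L)X$ lies in $\mathcal Z_1^{\rm rev}$. Both $Z^\top X$ and $Z^\top CZ$ equal $X^\top\Omega X+o_P(n)$. Also $X^\top\Omega X\succeq X^\top X$, and $X^\top X/n$ has a positive definite limit. Hence $\operatorname{eff}(Z)\to1$. ∎

### A.3 Proof for Lemma 5.1

We first record a variance inequality, whose scalar case appears in [10]. Let jointly Gaussian vectors $v_j$ have joint covariance at most $TI$ and individual covariances at least $I/2$. Then
$$\operatorname{Var}\Big(\sum_jf_j(v_j)\Big)\le2T\sum_j\operatorname{Var}f_j(v_j).\tag{11}$$
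To prove it, write the standardized $v_j$ as $M_jg$ for a standard Gaussian vector $g$. The projections $\Pi_j=M_j^\top M_j$ satisfy $\sum_j\Pi_j\preceq2TI$. For $m\ge1$, the $m$th Hermite coefficient $t_j$ of $f_j$ lies in the range of $\Pi_j^{\otimes m}\preceq\Pi_j\otimes I$. Therefore $\|\sum_jt_j\|^2\le2T\sum_j\|t_j\|^2$. Summing over $m$ gives (11).

Call $(i,j)$ *weak* if the cross-covariance of corresponding columns of $\xi_i$ and $\zeta_j$ has Frobenius norm at most $n^{-1/4}$. Each index has at most $kT^2\sqrt n$ partners that are not weak. Put $K_{ij}=0$ on those pairs. The hypothesis on $R$ forces $\rho>0$, so $d=O(\log n)$. These pairs therefore contribute $O(n^{-c})$ to each second moment.

Let $Q$ be the law of $(\xi,\ R\xi+(I-RR^\top)^{1/2}\xi')$, with $\xi,\xi'$ independent standard Gaussian $k\times d$ matrices. For a weak pair, let $L_{ij}$ be the density of $Q$ with respect to the true law of $(\xi_i,\zeta_j)$.

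Put $\iota=-\frac12\log\det(I-RR^\top)$. Since $\lim(\log n)/d>\iota$, there are $\iota'>\iota$ and $\varepsilon>0$ with $d\iota'\le(1-2\varepsilon)\log n$. Define
$$K_{ij}=L_{ij}\,\mathbf 1\{L_{ij}\le n^{1-\varepsilon}\}.$$
This is symmetric in the case stated in the lemma.

The density $L_{ij}$ is a product over the $d$ columns. For zero cross-covariance, the logarithm of one factor is a quadratic form plus a constant, with $Q$-mean $\iota$. So for some fixed small $t>0$, the $t$th moment of that factor under $Q$ is less than $e^{t\iota'}$. By continuity of Gaussian integrals, the same holds for all weak pairs. Markov's inequality gives
$$Q(L_{ij}>n^{1-\varepsilon})\le n^{-t\varepsilon}.$$

The two laws have the same marginals. Hence $\mathbb E[L_{ij}\mid\xi_i]=1$ and $\mathbb E[L_{ij}\zeta_j\mid\xi_i]=R\xi_i$. By Jensen's inequality and Cauchy–Schwarz, truncation changes these conditional means, in mean square, by at most
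$$\mathbb E_Q\big[(1+\|\zeta\|_F^2)\mathbf 1\{L_{ij}>n^{1-\varepsilon}\}\big]=O(d\,n^{-t\varepsilon/2}).$$

Conditionally on $\xi_i$, its weak partners satisfy the hypotheses of (11). Applying (11) entrywise bounds the expected conditional variances of the first and third averages by
$$\frac{2T}{n^2}\sum_j\mathbb E\big[K_{ij}^2(1+\|\zeta_j\|_F^2)\big]\le2Tn^{-\varepsilon}(1+kd).$$
Conditioning on $\zeta_j$ treats the second average in the same way. ∎

### A.4 Proof for Proposition 5.2

We make three reductions.

First, changing $B$ by $O(\eta\sqrt n)$ in Frobenius norm changes $J(B)$ by $O(\eta n)$. We may make such changes for fixed $\eta$ and let $\eta\to0$ at the end.

Second, it suffices to find $Z$ in the relevant cone with $\|Z-BX\|_F=o_P(\sqrt n)$. Passing to subsequences, we may assume $J(B)\ge cn$, since the claim is trivial when $J(B)\le o(n)$. Then (5) gives
$$\operatorname{eff}(Z)=\frac{(\operatorname{tr}B)^2}{\operatorname{tr}(B^\top CB)\operatorname{tr}\Omega}+o_P(1)\ge\frac{J(B)}{\operatorname{tr}\Omega}-o_P(1).$$

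Third, a nearly balanced flow can be repaired. If $\Delta=F\mathbf 1-F^\top\mathbf 1\ne0$, add $(\Delta_i)_-(\Delta_j)_+/\sum_k(\Delta_k)_+$ to $F_{ij}$. The result is balanced, and $z_i$ changes by at most $2|\Delta_i|\max_j\|x_j\|$. Whenever Lemma 5.1 is used, $d=O(\log n)$ and $\max_j\|x_j\|^2=O_P(\log n)$. So errors of mean square $O(n^{-c})$ in the row and column sums change $Z$ by only $o_P(\sqrt n)$.

(a) If $\gamma\rho=0$, take $E=0$. Increase each $b_i$ by $\eta$, set to zero the rows of $E$ with norm below $\eta$, and replace $\rho$ in $B$ by $\rho'=(1-\eta)\rho$. Put
$$f_i=b_i-\sum_jW_{ij},\qquad h_j=b_j-\sum_iW_{ij},\qquad \pi_j=\frac{h_j}{\sum_kh_k}.$$
Then $\sum_if_i=\sum_jh_j$. Also $\pi_j=O(1/n)$, because $h_j\ge\eta$.

If $E\ne0$, apply Lemma 5.1 with $k=1$, $R=\rho'$, $\zeta_j=X_j$, and $\xi_i=(EX)_i/\|E_i\|$ for the nonzero rows of $E$. The stacked covariance is bounded because $\|E\|/\eta$ is bounded. Define
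$$F_{ij}=W_{ij}+\pi_j\big(f_i+\|E_i\|(K_{ij}-1)\big),$$
where the last term is absent if $E_i=0$. This is nonnegative because $f_i\ge\|E_i\|$.

The $i$th row sum and the $i$th column sum both equal $b_i$, up to errors of mean square $O(n^{-c})$. They are exact if $E=0$. Moreover,
$$(FX)_i=(WX)_i+(f_i-\|E_i\|)\sum_j\pi_jX_j+\|E_i\|\sum_j\pi_jK_{ij}X_j.$$
The middle term has mean square $O(d/n)$. The last term is $\rho'(EX)_i$, up to mean square $O(n^{-c})$. After repair, (2) with $\delta=0$ gives the required $Z$.

(b) Let $N$ be the off-diagonal part of $B$, so that $\|N_i\|\le(s/\bar s)B_{ii}$. Set to zero the rows of $N$ with norm below $\eta$. If fewer than $\eta^2n$ nonzero rows remain, set those to zero too, and take $F=0$ and $\delta_i=B_{ii}$.

Otherwise, choose $\lambda\in\Lambda$ at which (6) is positive. Shrink it slightly so that $(1-\lambda_1^2)(1-\lambda_2^2)>1-\rho^2$. The matrix
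$$\begin{pmatrix}s&-\bar s/2\\-\bar s/2&0\end{pmatrix}$$
has eigenvalues $(s+1)/2$ and $(s-1)/2$. Let $R$ be symmetric with the same eigenvectors and with eigenvalues $\lambda_1$ and $-\lambda_2$. Positivity of (6) says that $\gamma(sR_{11}-\bar sR_{12})>s$. Equivalently,
$$\beta:=-\gamma R_{12}>(s/\bar s)(1-\gamma R_{11})\ge0.$$

For the nonzero rows of $N$, let $\xi_i=\zeta_i$ have rows $X_i$ and $(NX)_i/\|N_i\|$. These two rows are independent because $N_{ii}=0$. Take the symmetric $K$ from Lemma 5.1, and put
$$f_i=\frac{\|N_i\|}\beta,\qquad F_{ij}=\frac{f_if_jK_{ij}}{\sum_kf_k},\qquad \delta_i=B_{ii}-f_i(1-\gamma R_{11})\ge0.$$
Up to the negligible errors described above,
$$\sum_jF_{ij}(X_i-\gamma X_j)=f_i(1-\gamma R_{11})X_i+(NX)_i.$$
So (2) again gives the required $Z$, now with $F$ symmetric. ∎

### A.5 Proof for Proposition 5.3

Besides standard tail bounds for Gaussian quadratic forms, we use three facts.

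- **Spherical caps.** A uniform unit vector in $\mathbb R^d$ has cosine above $t\in[0,1]$ with a fixed direction with probability at most $(1-t^2)^{(d-1)/2}$.
- **Gaussian isoperimetry** [11]. If a set has standard Gaussian measure at least $1/2$, the probability of lying at distance more than $t$ from it is at most $e^{-t^2/2}$.
- **Wilks' distribution** [3]. Let $\lambda_1\ge\lambda_2$ be the principal cosines between a fixed plane and a uniform random plane in $\mathbb R^d$. Then $(1-\lambda_1^2)(1-\lambda_2^2)$ is distributed as a product of independent $\mathrm{Beta}(\frac{d-2}2,1)$ and $\mathrm{Beta}(\frac{d-3}2,1)$ variables. Its moment of order $-(d-4)/2$ is at most $d^2$, so it is below $t>0$ with probability at most $d^2t^{(d-4)/2}$.

**Part (a).** Replace $V$ by $V+\eta I$ and $p_i$ by $p_i+\gamma\rho\eta$. This changes $J^*$ by $O(\eta n)$. Since $\gamma\rho<1$, we may therefore assume
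$$V_{ii}\ge p_i+q_i+2\sigma$$
for a constant $\sigma>0$. Let $T\ge1$ bound $\|V\|$.

*Step 1: rotated fields.* Let $\mathcal O$ be the set of orthogonal $d\times d$ matrices with nonnegative trace. For $O\in\mathcal O$, put
$$O_j=\frac{V_{jj}I+O}{1+V_{jj}},\qquad u_i=V_{ii}x_i+\sum_{j\ne i}V_{ij}O_jx_j.$$
Each $O_j$ is a contraction with nonnegative trace. If $X^O$ has rows $O_jx_j$, then
$$U+XO^\top=(I+V)X^O.\tag{12}$$
We can write $u_i=a_i+Oa_i'$, where $a_i$ and $a_i'$ are the rows of $V'X$ and $V''X$. The deterministic matrices $V',V''$ do not depend on $O$. Their row norms are at most $T$, and their operator norms are at most $3T$.

Call $G\subseteq[n]$ *$\delta$-regular* for $(X,O)$ if, for all $i\in G$ and $j\in G\setminus\{i\}$,
$$\|x_i\|,\|a_i\|,\|a_i'\|\le(T+\delta)\sqrt d,\qquad \langle u_i,x_i\rangle\ge d(V_{ii}-\delta),$$
$$\langle u_i,x_j\rangle\le d\big(\max\{V_{ij},\rho\|V_i\|\}+\delta\big).$$

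*Step 2: one rotation.* Fix $O$ and a small $\delta>0$. Call $i$ bad if any of the following holds.

1. We have $\|x_i\|>(1+\delta)\sqrt d$, or $\|u_i\|>(\|V_i\|+\delta)\sqrt d$, or $\max\{\|a_i\|,\|a_i'\|\}>(T+\delta)\sqrt d$.
2. For $j=i$, or for some $j$ with $|V_{ij}|>\delta$, the product $\langle u_i,x_j\rangle$ differs from its mean by more than $\delta d$.
3. For some $j\ne i$, the cosine between $x_j$ and $u_i-V_{ij}O_jx_j$ exceeds $\rho+\delta$.

Each event has probability at most $e^{-cd}$. For the first, $\operatorname{Cov}(u_i)\preceq\|V_i\|^2I$. The second involves at most $1+T^2/\delta^2$ indices. In the third, the two vectors are independent. That event is empty if $\rho+\delta\ge1$. Otherwise its probability is at most $n(1-(\rho+\delta)^2)^{(d-1)/2}$, and $n^{2/d}\to1/(1-\rho^2)$.

The mean of $\langle u_i,x_i\rangle$ is $dV_{ii}$. For $j\ne i$, the mean of $\langle u_i,x_j\rangle$ is $V_{ij}\operatorname{tr}O_j\le d\max\{V_{ij},0\}$. If $i\ne j$ are both good and $|V_{ij}|\le\delta$, then the failure of events 1 and 3 gives $\langle u_i,x_j\rangle\le d(\rho\|V_i\|+O(\delta))$. Here and in Step 3, the constants in $O(\delta)$ depend only on $T$.

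So the good indices form an $O(\delta)$-regular set. By Markov's inequality, the set $\mathcal A_O$ of designs with $O(ne^{-cd})$ bad indices has probability at least $1/2$.

*Step 3: all rotations.* Take a $\delta$-net of $\mathcal O$ in operator norm, of size at most $(3/\delta)^{d^2}$. Choose a constant $c_1$ with $c_1^2>2\log(3/\delta)$. By isoperimetry and a union bound, with probability tending to one, $X$ is within Frobenius distance $c_1d$ of $\mathcal A_{O'}$ for every $O'$ in the net.

On this event, take any $O\in\mathcal O$, a nearby net point $O'$, and a nearby design $X'\in\mathcal A_{O'}$. In passing from $X'$ to $X$, only $O(d)$ of the vectors $x_i,a_i,a_i'$ move by more than $\delta\sqrt d$. Remove their indices from the good set of $(X',O')$. What remains is $O(\delta)$-regular for $(X,O)$.

Fix $\delta$ small enough. Then, with probability tending to one, every $O\in\mathcal O$ has a $\sigma$-regular set that omits at most
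$$m=O(ne^{-cd}+d)=o(n/d)$$
indices.

*Step 4: extension.* By (7) and the slack $2\sigma$, a $\sigma$-regular set satisfies (3) with $\phi_i=dq_i$. Lemma 3.2(a) gives a matrix $\tilde U$ that agrees with $U$ on this set, has rows of norm $O(\sqrt d)$, and satisfies $\langle\tilde U,Z\rangle\ge0$ on $\mathcal Z_\gamma$. Uniformly in $O$,
$$\|\tilde U-U\|_F^2\le O(md)+4\sum_i\sum_{v\in\{a_i,a_i'\}}\|v\|^2\,\mathbf 1\{\|v\|>2T\sqrt d\}=o_P(n),$$
because the double sum has expectation $O(nde^{-cd})$.

*Step 5: variance.* Let $Z$ be any TD instrument and $A=Z^\top X$. Write the polar decomposition as $A=OM$ with $M\succ0$. Since $A+A^\top\succeq0$,
$$\operatorname{tr}O=\operatorname{tr}(M^{-1/2}AM^{-1/2})\ge0.$$
So $O\in\mathcal O$. Use this $O$ above, and put $Y=\tilde U+XO^\top$. Then
$$\langle Z,Y\rangle\ge\langle Z,XO^\top\rangle=\operatorname{tr}M.$$

Put $H=ZA^{-\top}$, so that $\operatorname{Cov}(w_Z\mid X)=H^\top CH$. The nuclear norm of $A$ is $\operatorname{tr}M$. Hence
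$$\langle Z,Y\rangle=\operatorname{tr}(AH^\top Y)\le\operatorname{tr}M\cdot\|C^{1/2}H\|\,\|\Omega^{1/2}Y\|.$$
It follows that $\|H^\top CH\|\ge1/\|Y^\top\Omega Y\|$, and therefore
$$\operatorname{eff}(Z)\le\|(X^\top\Omega X)^{-1}\|\,\|Y^\top\Omega Y\|.\tag{13}$$

Let $\Psi=(I+V)^\top\Omega(I+V)$ and $\Theta=\operatorname{diag}(V_{jj}/(1+V_{jj}))$. Then $X^O=\Theta X+(I-\Theta)XO^\top$. Use (12) and Step 4, and apply (5) to the four resulting quadratic forms. Their matrices do not depend on $O$. Uniformly in $O$, and in operator norm,
$$Y^\top\Omega Y=\sum_j\Psi_{jj}O_jO_j^\top+o_P(n).$$
The sum has norm at most $\operatorname{tr}\Psi=J^*(V)$. Substituting this in (13), and applying (5) to $\Omega$, proves (a).

**Part (b).** Adding $\eta I$ to $V$, we may assume $s_{\rm rev}<s<1$. Put $U=VX$, and let $N$ be the off-diagonal part of $V$. Let $\xi_i$ have rows $X_i$ and $(NX)_i/\|N_i\|$. Then $u_i$ is a combination of the two rows of $\xi_i$, with coefficients tending uniformly to $\nu s$ and $\nu\bar s$.

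Put $\Gamma_{ij}=\mathbb E[\xi_j\xi_i^\top]/d$. Call a pair $i\ne j$ *close* if $\|\Gamma_{ij}\|_F>\delta$. The stacked covariance is bounded, so each $i$ has $O(\delta^{-2})$ close partners. For any other pair, the row space of $\xi_j-\Gamma_{ij}\xi_i$ is a uniform random plane independent of $\xi_i$. Let $\lambda_1\ge\lambda_2$ be its principal cosines with the row space of $\xi_i$.

Call $i$ bad if any of the following holds.

1. $\|\xi_i\xi_i^\top/d-I\|>\delta$.
2. $\langle u_i,x_j\rangle>\delta d$ for some close partner $j$.
3. $(1-\lambda_1^2)(1-\lambda_2^2)<1-\rho^2-\delta$ for some other partner $j$.

Each event has probability at most $e^{-cd}$. For the second, the mean is $dV_{ij}\le o(d)$. For the third, use Wilks' distribution and a union bound over $j$.

Good indices satisfy $\langle u_i,x_i\rangle\ge\nu d(s-O(\delta))>0$. So for small $\delta$, the $\gamma$-monotonicity condition holds for close good pairs, and for pairs involving $(0,0)$.

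For the remaining good pairs, the singular values of $\xi_i\xi_j^\top/d$ are within $O(\delta)$ of $\lambda_1,\lambda_2$. The matrix
$$M_s=\begin{pmatrix}s&\bar s/2\\\bar s/2&0\end{pmatrix}$$
has singular values $(1\pm s)/2$. Von Neumann's trace inequality gives
$$\frac{\langle u_i,x_j\rangle+\langle u_j,x_i\rangle}{2\nu d}=\frac{\operatorname{tr}(M_s\xi_i\xi_j^\top)}d+o(1)\le\frac{1+s}2\lambda_1+\frac{1-s}2\lambda_2+O(\delta).$$
By (6) and compactness, $\gamma$ times the right side is below $s$ by a fixed margin when $\delta$ is small. Hence the good pairs $(x_i,u_i)$, together with $(0,0)$, form a $\gamma$-monotone set.

There are $O_P(ne^{-cd})$ bad indices. Extend the field to them by Lemma 3.2(b). As in Step 4, $\|\tilde U-U\|_F=o_P(\sqrt n)$. For a reversible chain, $A$ is symmetric positive definite, so Step 5 applies with $O=I$. ∎

### A.6 Proof for Lemma 5.4

For $T\ge1$, let $v(T)\in[0,\kappa n]$ be the maximum of $J$ over (4) with the extra constraints $b_i\le T$. Take a maximizer $B$, with $E=0$ if $\gamma\rho=0$. Put $V=CB-I$. Since $\nabla J=-2V$, the matrix $B$ minimizes $\langle V,\cdot\rangle$ over this constraint set.

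**Operator norms.** Optimality in the row $E_i$ shows that either $V_i=0$ or $E_i$ is a nonnegative multiple of $V_i$. Thus $V^\top E\succeq0$.

Put $B_0=\operatorname{diag}(b)-\gamma W$. The row and column sums of $W$ are at most $T$, so $\|B_0\|\le2T$. We have $\Omega V=B_0-\Omega-\gamma\rho E$. For every vector $a$, it follows that
$$\|Va\|^2\le a^\top V^\top\Omega Va\le a^\top V^\top(B_0-\Omega)a.$$
Hence $\|V\|\le2T+\kappa$. The identity for $\Omega V$ then bounds $\|E\|$ in terms of $T$, $\kappa$ and $\gamma\rho$.

**Multipliers.** The constraints are strictly feasible. Lagrange duality for the minimization of $\langle V,\cdot\rangle$ gives multipliers $p_i,q_i,\mu_i\ge0$ for the row, column and cap constraints, such that
$$V_{ii}+\mu_i=p_i+q_i,\qquad \gamma V_{ij}\le p_i+q_j\ \ (i\ne j),\qquad \gamma\rho\|V_i\|\le p_i,$$
$$\Delta:=-\langle V,B\rangle=T\sum_i\mu_i.$$
Replace $p_i$ and $q_i$ by their minima with $\|V\|$. The two inequalities remain valid. Put
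$$\mu_i'=(p_i+q_i-V_{ii})_+\le\min\{\mu_i,3\|V\|\}.$$
Then $\hat V=V+\operatorname{diag}(\mu')$ is a certificate with $\|\hat V\|\le4(2T+\kappa)$. By (8) and $B_{ii}\le2T$,
$$J^*(\hat V)-J(B)\le\kappa\sum_i(\mu_i')^2-2\Delta+4T\sum_i\mu_i'\le11\kappa^2\Delta.$$

**Choice of $T$.** We have $J(B)=\operatorname{tr}(B^\top CB)+2\Delta\le\kappa n$, and
$$J((1+t)B)=J(B)+2t\Delta-t^2\operatorname{tr}(B^\top CB).$$
Taking $t=\Delta/(\kappa n)\le1$ gives $v(2T)-v(T)\ge\Delta^2/(\kappa n)$.

For any $m$, some $T\in\{1,2,4,\dots,2^{m-1}\}$ has $v(2T)-v(T)\le\kappa n/m$. For that $T$, we get $\Delta\le\kappa n/\sqrt m$. Choosing $m\ge(11\kappa^3/\varepsilon)^2$ completes the proof. ∎

### A.7 Proofs for Theorems 4.4 and 4.6

For each $\theta\in(0,1)$, there are real circulant orthogonal projections $\Pi=\Pi_n$ with
$$\max_{i,j}|(\Pi-\theta I)_{ij}|\to0.$$
To construct them, keep each pair of Fourier frequencies $\pm k$, for $1\le k<n/2$, independently with probability $\theta$. Each entry of $\Pi-\theta I$ has mean $O(1/n)$. Hoeffding's inequality and a union bound show that all entries are $O(\sqrt{(\log n)/n})$ with positive probability. All examples below use $\Omega=I+(\kappa-1)\Pi$.

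*Proof of Theorem 4.4.* Let $(\kappa_0,s_0)$ stand for $(\kappa_*,s_*)$ or $(\kappa_{\rm rev},s_{\rm rev})$. In both cases $s_0=(\kappa_0-1)/(\kappa_0+1)$.

**Lower bound.** If $\kappa=1$ or $\kappa_0=1$, use OLS. Otherwise take $t\in(0,1]$ with $\kappa^t<\kappa_0$, and let $B$ be a positive multiple of $\Omega^t$. The second inequality in (1), applied to the spectral measure of $\Omega^t$ at $e_i$, gives
$$B_{ii}\ge\bar s\|B_i\|,\qquad s=\frac{\kappa^t-1}{\kappa^t+1}<s_0.$$
So Proposition 5.2(b) applies in the reversible case, and (9) with Theorem 4.3 applies in the general case. For the best multiple,
$$\frac{J(B)}{\operatorname{tr}\Omega}=\frac{(\operatorname{tr}\Omega^t)^2}{\operatorname{tr}\Omega^{2t-1}\,\operatorname{tr}\Omega}\ge\Phi(\kappa^{1-t}).$$
The last step is the first inequality in (1) for $\omega^{1-t}$, where $\omega$ is an eigenvalue of $\Omega$ drawn with probability proportional to $\omega^t$. Now let $\kappa^t\to\min\{\kappa,\kappa_0\}$.

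**Sharpness.** Only $\kappa>\kappa_0$ needs proof. Put
$$\theta=\frac1{1+\kappa_0},\qquad \nu=\frac{\kappa-\kappa_0}{\kappa+\kappa_0},\qquad V=\nu(I-2\Pi).$$
The rows of $V$ have norm $\nu$. Its diagonal entries tend to $\nu s_0$, and its other entries tend to zero. In the reversible case, Proposition 5.3(b) applies.

In the general case, add $\eta_nI$ to $V$, with $\eta_n\to0$ slowly enough. Since $s_0<1$, this gives a certificate with $p_i=V_{ii}$ and $q_i=0$. So Proposition 5.3(a) applies.

In both cases,
$$\frac{J^*(V)}{\operatorname{tr}\Omega}\to\frac{\theta\kappa(1-\nu)^2+(1-\theta)(1+\nu)^2}{\theta\kappa+1-\theta}=\frac{4\kappa\kappa_0}{(\kappa+\kappa_0)^2}=\Phi(\kappa/\kappa_0).\qquad∎$$

*Proof of Theorem 4.6.* Put $s=s_{\rm rev}<s_*$, and choose $\theta$ with $1-s_*^2<\theta<1-s^2$. Then
$$\frac{\Omega_{ii}^2}{\|\Omega_i\|^2}\to\frac{(\kappa\theta+1-\theta)^2}{\kappa^2\theta+1-\theta}\ge\theta>1-s_*^2.$$
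By (9), $\Omega\in\mathcal K$ for large $n$. So $\mathrm{Eff}_\gamma\to1$ by Theorem 4.3.

For reversible chains, take
$$V=\nu\Big(sI-\bar s\,\frac{\Pi-\theta I}{\sqrt{\theta(1-\theta)}}\Big),\qquad \nu=\Big(\bar s\sqrt{\frac{1-\theta}\theta}-s\Big)^{-1}.$$
Here $\nu>0$ because $\theta<\bar s^2$. This $V$ satisfies the hypotheses of Proposition 5.3(b), and $(I+V)\Pi=0$. Hence $J^*(V)=\|I+V\|_F^2=O(n)$, with a constant that does not depend on $\kappa$. Since $\lim\operatorname{tr}\Omega/n\ge\theta\kappa$, the bound follows. ∎

### A.8 Proof for Corollary 4.5

(a) The statement and the ratio in Theorem 4.3 are unaffected by rescaling $C$ to have unit diagonal. Do so, and put $N=C-I$. By (5),
$$\operatorname{eff}(X)=\frac{n}{\operatorname{tr}\Omega}+o_P(1).$$
So we must decide when $\sup_{\mathcal K}J=n+o(n)$.

Suppose the stated average tends to zero. If $\rho>0$, then $\|\Omega-I\|_F\le\kappa\|N\|_F=o(\sqrt n)$, so $\sup_{\mathcal K}J\le\operatorname{tr}\Omega=n+o(n)$. If $\rho=0$, put $p_i=\max_j(N_{ij})_+$. Then $V=N+\operatorname{diag}(p)$ is a certificate with $q=0$, and $J^*(V)=n+o(n)$. Now apply (8).

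Conversely, suppose the average is bounded away from zero along a subsequence. For any $M$ with zero diagonal,
$$J(I-tM)=n+2t\langle M,N\rangle-t^2\operatorname{tr}(M^\top CM).$$
If $\rho>0$, take $M=N$.

If $\rho=0$, then for some $\eta>0$ the graph $\{ij:N_{ij}\ge\eta\}$ has at least $\eta n$ non-isolated vertices. Its degrees are at most $\kappa^2/\eta^2$, so it contains a matching of linear size. Take $M$ to be the adjacency matrix of that matching.

In both cases $M$ is bounded and $\langle M,N\rangle\ge cn$. For a small fixed $t>0$, we have $I-tM\in\mathcal K$ and $J(I-tM)\ge(1+c)n$.

(b) By Theorem 4.3, $\mathrm{Eff}_\gamma\to1$ exactly when the Frobenius distance from $\Omega$ to $\mathcal K$ is $o(\sqrt n)$. For $\rho=0$ we may take $E=0$ in (4). Replacing $W$ by its symmetric part then preserves (4), and does not increase the distance to $\Omega$.

With $W$ symmetric, the construction in Lemma 3.1 expresses $\operatorname{diag}(b)-\gamma W$ as a limit of positive multiples of symmetric TD matrices. Conversely, every such multiple with discount at most $\gamma$ lies in $\mathcal K$. ∎
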